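# Sharp Limits on Bias Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained on pooled data can perform more unequally across groups than models trained on each group alone. Existing theory computes this bias amplification for a given data distribution. We determine how large it can be for optimally tuned ridge regression, and more generally for the Bayes-optimal learner, in Gaussian linear regression with bounded signal-to-noise ratio. Suppose that the learning curves of the separate models stay within fixed ratios. The worst-case amplification with $n$ samples is then governed by one number $q$, built from these ratios, the group sizes and the noise levels. Its order is
$$1,\qquad \frac{\log n}{\log\log n},\qquad\text{or}\qquad \frac{\exp\sqrt{2\log q\,\log n}}{\sqrt{\log n}},$$
according as $q<1$, $q=1$ or $q>1$. The upper bound holds in every dimension and does not require commuting covariances. For $K$ equally difficult groups, $q=K-1$, so two groups are exactly the critical case. We also construct two equally difficult groups for which no ridge penalty or stopping time avoids this order of amplification, unless it raises the risk from $O(\log n/n)$ to $\Omega(1/\log n)$.

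## 1 Introduction

Machine learning systems often serve some groups better than others (Buolamwini & Gebru, 2018). Part of such a gap is already in the data, since one group's prediction problem may be harder. Training can also widen the gap (Zhao et al., 2017). Bell & Sagun (2023) separate the two effects by comparing one model trained on all groups with one model trained per group.

Subramonian, Bell, Sagun & Dohmatob (2025) made this comparison solvable for ridge regression. For two Gaussian groups with commuting covariances, they derive the limiting risks of both procedures. By evaluating the formulas on particular covariances, they find that amplification occurs even with balanced groups, and that a well-chosen penalty or training time may avoid it.

Their work leaves two questions open. First, if the separate models perform similarly, what is guaranteed about the pooled model? Second, how much of the amplification can tuning remove? Both questions concern all covariance structures at once. We answer them with matching upper and lower bounds.

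### 1.1 Main Contributions

- **A sharp law.** We find the worst-case amplification of the optimal learner up to constant factors (Theorem 3.1). It has three phases. It is always $n^{o(1)}$, and it is unbounded exactly when $q\ge1$. The result covers any fixed number of groups, unequal sizes and noise levels, and different labeling rules.

- **Two groups are critical.** Among equally difficult groups, the largest ratio of pooled risks has order $\log n/\log\log n$ for two groups. For three groups, it exceeds every power of $\log n$ (Corollary 4.1).

- **The limits of tuning.** For two equally difficult groups, the unregularized ratio can have order $n$. The optimal penalty always reduces it to $O(\log n/\log\log n)$. On one instance, no penalty or stopping time does better without giving up almost all accuracy (Theorem 4.2).

### 1.2 Related Work

**Bias amplification.** Hall et al. (2022) and Bell & Sagun (2023) study amplification empirically. Mannelli et al. (2024) and Jain et al. (2024) analyze group disparities in solvable classification models. The closest work to ours is Subramonian et al. (2025), whose data model and comparison we adopt. Moisescu-Pareja & Dohmatob (2026) obtain arbitrarily large risk ratios by rescaling one group's covariance. In that example, the risks differ by the same ratio before any training. Bergam et al. (2026) bound a different cost, that of serving many overlapping groups in transductive classification. We know of no earlier worst-case bound, upper or lower, on the pooled risk ratio in terms of the separate learning curves.

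**High-dimensional analysis of pooling.** Precise risks for pooled regression appear in Yang et al. (2020), Huang et al. (2026) and Ramchandran & Mukherjee (2026). Ashton & Sollich (2012) study multi-task Gaussian process learning curves. Wu et al. (2026) characterize the minimax risk of a data mixture up to constants, and derive scaling exponents for aligned power-law spectra. These results evaluate a given instance, whereas we solve an extremal problem over instances. Constant-factor risk estimates do not suffice for this problem, because changing $q$ by a constant factor can change the order of the answer.

**Techniques.** Our preliminary risk estimates use known ideas: the learning-curve lower bound of Opper & Vivarelli (1999), and leave-one-out arguments as in Mourtada & Rosasco (2022). The main new tool is a trace inequality (Proposition B.1). One step in its proof is the classical rearrangement analogue of Horn's (1950) product inequality.

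## 2 Preliminaries

### 2.1 Data Distributions

There are $K\ge2$ groups, with proportions $p_s>0$ summing to one and noise variances $\sigma_s^2>0$.
$$
\begin{aligned}
&\textbf{(Features)} && x\mid s\sim\mathcal N(0,\Sigma_s),\\
&\textbf{(Ground-truth weights)} && (w_1^*,\dots,w_K^*)\text{ is jointly Gaussian with mean zero},\\
&\textbf{(Labels)} && y\mid s,x\sim\mathcal N(x^\top w_s^*,\sigma_s^2).
\end{aligned}
$$
The $d\times d$ matrices $\Sigma_s$ are positive semidefinite and need not commute. Features, weights and noise are independent. A dataset of *budget* $k$ has $\lfloor p_sk\rfloor$ samples from group $s$, drawn independently given the weights. An *instance* is a choice of $d$, the covariances and the law of the weights.

### 2.2 Models and Metrics

**Learning.** The risk of a learner $f$ on group $s$ is
$$R_s(f)=\mathbb E\big[(f(x)-x^\top w_s^*)^2\mid s\big],$$
averaged over the weights, the training data and the test point. At budget $k$, let $\widehat f^{\,k}_s$ be the posterior mean given only the data of group $s$. Let $\widehat f^{\,k}$ be the posterior mean given all the data. It minimizes every $R_s$ simultaneously.

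Suppose the groups share one weight vector $w^*\sim\mathcal N(0,I_d/d)$ and one noise variance $\sigma^2$. Then $\widehat f^{\,k}$ is ordinary pooled ridge regression with the optimal penalty: it minimizes $\|Xw-Y\|^2+d\sigma^2\|w\|^2$. With unequal noise levels, it is weighted ridge regression. With unequal weights, it also uses the group of the test point. All our lower bounds use one shared isotropic weight vector.

**Metrics.** Subramonian et al. (2025) compare the difference of the separate risks ($EDD$) with the difference of the pooled risks ($ODD$). For equally difficult groups, $EDD=0$, so $ODD/EDD$ is infinite however small a nonzero $ODD$ is. We therefore compare ratios of risks.

**Definition 2.1 (Amplification factor).** Fix $c_2,\dots,c_K>0$. An instance is *comparable up to $n$* if
$$R_s(\widehat f^{\,k}_s)\le c_s\,R_1(\widehat f^{\,k}_1)\qquad\text{for all }s\ge2\text{ and }k=0,1,\dots,n.\tag{1}$$
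Its *amplification factor* is
$$AF_n=\max_{s\ge2}\frac{R_s(\widehat f^{\,n})}{c_s\,R_1(\widehat f^{\,n})}.$$

Comparing the separate models at $k=n$ alone would guarantee very little. Take $d=1$, two balanced groups, a shared weight $w^*\sim\mathcal N(0,1)$, unit noise, $\Sigma_1=(\log n)/n$ and $\Sigma_2=1$. Both separate risks are $(2+o(1))/n$. The pooled risks have ratio $\Sigma_2/\Sigma_1=n/\log n$.

## 3 Theoretical Analysis

**Assumption 3.1.** For a fixed $\beta$, each group's signal-to-noise ratio satisfies $0<R_s(0)/\sigma_s^2\le\beta$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$, $\beta$ and the numbers $p_s,\sigma_s,c_s$. They do not depend on $n$ or on the instance. Logarithms are natural.

### 3.1 Main Result: Worst-Case Amplification

**Definition 3.1.** Let
$$q=\sum_{s=2}^Kq_s,\qquad q_s=c_s\,\frac{p_s\,\sigma_1^2}{p_1\,\sigma_s^2}.$$
For $x\ge16$, let
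$$
\Phi_q(x)=\begin{cases}
1,&q<1,\\[2pt]
\log x/\log\log x,&q=1,\\[2pt]
\exp\big(\sqrt{2\log q\,\log x}\big)\big/\sqrt{\log x},&q>1.
\end{cases}
$$

**Theorem 3.1.** *For all sufficiently large $n$,*
$$\sup AF_n\asymp\Phi_q(n),$$
*where the supremum is over all instances that satisfy Assumption 3.1 and are comparable up to $n$. Moreover, each such instance satisfies*
$$AF_n\lesssim\Phi_q\Big(16+R_1(0)\big/R_1(\widehat f^{\,n})\Big).\tag{2}$$

The upper bounds are proved in Appendices A–C, and the lower bound in Appendix D.

Bound (2) depends only on the factor by which training has reduced the risk. It therefore remains informative when $d$ and $n$ grow proportionally. For $q\ge1$, arbitrarily large amplification occurs in that regime too, at every limiting value of $d/n$ (Remark D.2).

Pooling never raises a group's risk under the optimal learner. The amplification in Theorem 3.1 thus comes from unequal benefit, and it can be removed only by making the favored group worse off.

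**Corollary 3.2.** *On the instances that give the lower bound, let $f$ be any learner with $R_s(f)\le a\,c_sR_1(f)$ for all $s\ge2$. Then*
$$R_1(f)\gtrsim\frac{\Phi_q(n)}a\,R_1(\widehat f^{\,n}).$$

*Proof.* For each $s\ge2$, we have $a\,c_sR_1(f)\ge R_s(f)\ge R_s(\widehat f^{\,n})$. Choose the $s$ that attains $AF_n$. ∎

**Phase Diagram.** The following informal picture explains the three phases. Condition (1) lets the other groups learn, in total, $q$ directions for each direction that group 1 learns on its own.

In the extremal instance, group 1 has a strongest level of directions. The other groups have $q$ times as many directions of that strength, placed elsewhere. Group 1 uses those same directions as its second, much weaker level, so the other groups' data resolve them for it. This second level permits $q^2$ times as many new directions for the other groups, and the pattern repeats.

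After $L$ levels, group 1 pays for essentially one level, while the others pay for $1+q+\dots+q^L$. The required gaps between levels give $n\approx L^Lq^{L^2/2}$. Eliminating $L$ yields $\Phi_q$. The upper bound shows that no other arrangement, commuting or not, does better by more than a constant factor.

## 4 Bias Amplification Between Equally Difficult Groups

### 4.1 Identical Learning Curves

**Setup.** Let all groups have the same proportion and noise level. Call them *equally difficult* if their separate risks coincide at every budget $k\le n$. Then $c_s=1$ and $q=K-1$, whichever group is labeled first.

**Corollary 4.1.** *Over equally difficult groups satisfying Assumption 3.1,*
$$
\sup\max_{s,s'}\frac{R_s(\widehat f^{\,n})}{R_{s'}(\widehat f^{\,n})}\asymp
\begin{cases}
\log n/\log\log n,&K=2,\\[2pt]
\exp\big(\sqrt{2\log(K-1)\log n}\big)\big/\sqrt{\log n},&K\ge3.
\end{cases}
$$
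*The lower bound is attained by diagonal covariances with identical spectra.*

The proof is in Appendix D. In the extremal instances, the groups differ only by a permutation of coordinates. Risk formulas for two groups extend to several groups, but the worst-case behavior changes as soon as a third group is added.

### 4.2 Regularization and Training Dynamics

Corollary 3.2 leaves room for a learner that removes amplification at a modest cost in accuracy. We now show that the penalty and the stopping time cannot always provide one.

**Setup.** Take two groups with $n/2$ samples each, unit noise, and shared weights $w^*\sim\mathcal N(0,I_d/d)$. Following Subramonian et al. (2025), we fit $f(x)=x^\top S\eta$, where $S\in\mathbb R^{d\times m}$ has independent $\mathcal N(0,1/d)$ entries. We also allow $S=I_d$.

The vector $\eta$ is fitted by ridge regression with penalty $\lambda\ge0$, or by gradient flow on the squared loss, started at zero and stopped at time $t\ge0$. The case $\lambda=0$ means the minimum-norm solution. Write $\widetilde R_s$ for the pooled model's risk conditional on the design $X$ and on $S$.

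**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that, for all large even $n$, each statement below holds for some pair of diagonal covariances with identical spectra and signal-to-noise ratio in $[1,2]$.*

*(i) Let $S=I_d$ or $m\ge(\log n)^2$. With probability $1-o(1)$, simultaneously for every $\lambda$ and every $t$,*
$$\widetilde R_2\ge c_0\frac{\log n}{\log\log n}\,\widetilde R_1\qquad\text{or}\qquad\widetilde R_1+\widetilde R_2\ge\frac{c_0}{\log n}.$$
*On the same event, $\lambda=0$ gives $\widetilde R_1+\widetilde R_2=O(\log n/n)$.*

*(ii) Let $S=I_d$ and $\lambda=0$. With probability $1-o(1)$, we have $\widetilde R_2\ge c_0\,n\,\widetilde R_1$.*

The proof is in Appendix E. It treats gradient flow directly, without the approximation $\lambda=1/t$. By symmetry, the separately trained models in these instances have the same risk for every common choice of $\lambda$, $t$ and $m$.

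Part (ii) and Corollary 4.1 show that tuning helps greatly in the worst case. Part (i) shows that it cannot help further at a reasonable cost.

## 5 Minority-Group Bias

For two groups, the phase boundary lies at
$$c^\star=\frac{\sigma_2^2/p_2}{\sigma_1^2/p_1}.$$
This is the risk ratio that sample size and label noise alone would produce if each group estimated one scalar mean. Since $q=c_2/c^\star$, Theorem 3.1 gives the following.

**Corollary 5.1.** *For two groups, the worst-case amplification is bounded in $n$ if and only if $c_2<c^\star$.*

**Effect of Group Size.** Take equal noise levels and $c_2=1$, so that group 2 does at least as well as group 1 when each uses its own data. If group 2 is the minority, its optimal pooled risk is at most a constant times that of the majority. If it is the majority, the ratio can exceed every power of $\log n$.

**Effect of Label Noise.** With balanced groups and $c_2=1$, amplification against group 2 is bounded exactly when its labels are strictly noisier.

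## 6 Conclusion

We determined the order of the largest disparity that optimal pooling can create between groups with comparable learning curves. The disparity grows more slowly than every power of $n$, but it need not be bounded, and ordinary tuning cannot always remove it.

Our results assume Gaussian features and weights and a bounded signal-to-noise ratio. We have not determined the constants or their best dependence on $\beta$. The extremal instances depend on $n$ and have spectra spread over many scales, so they describe what can be guaranteed rather than what is typical.

# Appendix

## A Warm-Up: From Risks to Degrees of Freedom

Write $w_s^*=J_s\xi$, where $\xi$ is a standard Gaussian vector. Replace each sample $(x,y)$ of group $s$ by $(J_s^\top x/\sigma_s,\ y/\sigma_s)$. The new model has shared weights $\xi$, unit noise, and covariances
$$\Omega_s=J_s^\top\Sigma_sJ_s/\sigma_s^2,\qquad 0<\operatorname{tr}\Omega_s=R_s(0)/\sigma_s^2\le\beta.$$
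Conversely, any such $d\times d$ matrices arise from shared weights $w^*\sim\mathcal N(0,I_d/d)$ and $\Sigma_s=d\sigma_s^2\Omega_s$.

Given $k_s\ge0$ transformed samples from each group, put $H=\sum_ix_ix_i^\top$ and $M=\mathbb EH=\sum_sk_s\Omega_s$. The posterior covariance of $\xi$ is $Q=(I+H)^{-1}$. The optimal risk on group $s$ is therefore $\sigma_s^2\rho_s$, where
$$\rho_s=\mathbb E\operatorname{tr}\Omega_sQ.$$
For $A\succeq0$, let $\operatorname{df}(A)=\operatorname{tr}A(I+A)^{-1}$. This function is increasing and concave.

**Lemma A.1.** *With $\kappa=3e^{8\beta}$,*

*(a) $(I+M)^{-1}\preceq\mathbb EQ\preceq(1+2\beta)(I+M)^{-1}$;*

*(b) $k_s\rho_s\le(1+\kappa\rho_s)\operatorname{df}(M)$.*

*Proof.* (a) The lower bound is operator convexity of the inverse. For the upper bound, put $P=(I+M)^{-1}$. The resolvent identity gives
$$Q=P-P(H-M)P+P(H-M)Q(H-M)P.$$
Gaussian fourth moments give
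$$\mathbb E(H-M)^2=\sum_sk_s\big((\operatorname{tr}\Omega_s)\Omega_s+\Omega_s^2\big)\preceq2\beta M.$$
Now use $Q\preceq I$ and $PMP\preceq P$.

(b) Regard $Z=\operatorname{tr}\Omega_sQ>0$ as a function of the standard Gaussian vectors that generate the samples. Its gradient in $x_i$ is $-2Q\Omega_sQx_i$, and every covariance has norm at most $\beta$. Since $QHQ\preceq Q\preceq I$,
$$\|\nabla Z\|^2\le4\beta\operatorname{tr}(Q\Omega_sQHQ\Omega_sQ)\le4\beta\operatorname{tr}(Q\Omega_sQ\Omega_s)\le4\beta Z^2.$$
Thus $\log Z$ is $2\sqrt\beta$-Lipschitz.

An $a$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{\theta(F-\mathbb EF)}\le e^{\theta^2a^2/2}$ (Boucheron et al., 2013, Theorem 5.5). Taking $\theta=2$ and using Jensen's inequality,
$$\mathbb EZ^2\le e^{8\beta}(\mathbb EZ)^2.\tag{3}$$

Assume $k_s\ge1$, as otherwise there is nothing to prove. For a sample $i$ of group $s$, let $u_i=x_i^\top(I+H-x_ix_i^\top)^{-1}x_i$ and $\rho'=\mathbb Eu_i\ge\rho_s$. A nonnegative Gaussian quadratic form has second moment at most three times its squared mean. Condition on the other samples and apply (3) to them. This gives $\mathbb Eu_i^2\le\kappa\rho'^2$. By Cauchy–Schwarz,
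$$\mathbb E\frac{u_i}{1+u_i}\ge\frac{(\mathbb Eu_i)^2}{\mathbb E[u_i(1+u_i)]}\ge\frac{\rho'}{1+\kappa\rho'}\ge\frac{\rho_s}{1+\kappa\rho_s}.$$
The Sherman–Morrison formula gives $x_i^\top Qx_i=u_i/(1+u_i)$. The sum of $x_i^\top Qx_i$ over all samples is $\operatorname{df}(H)$, and $\mathbb E\operatorname{df}(H)\le\operatorname{df}(M)$. ∎

Let $T_s(z)=\operatorname{tr}\Omega_s(I+z\Omega_s)^{-1}$, so that $T_s\le\beta$.

**Lemma A.2.** *There is $C=C(\beta)$ such that, for real $t\ge0$ and $k=\lfloor t\rfloor$,*
$$T_s(p_st)\le R_s(\widehat f_s^{\,k})/\sigma_s^2\le T_s(p_st)\big(1+C\,T_s(p_st)\big).$$

*Proof.* Put $j=\lfloor p_sk\rfloor$, so that $0\le p_st-j\le2$. Write $\rho$ for the middle quantity. Lemma A.1, applied to group $s$ alone, gives
$$T_s(j)\le\rho\le(1+2\beta)T_s(j),\qquad\rho\le(1+\kappa\rho)T_s(j).$$
For $j=0$, these hold because $\rho=T_s(0)$. Summing over the eigenvalues of $\Omega_s$,
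$$0\le T_s(j)-T_s(p_st)\le2\,T_s(j)\,T_s(p_st).$$
This proves the lower bound. It also shows that $T_s(j)$ and $\rho$ are $O(T_s(p_st))$, and that $\rho\le(1+\kappa\rho)(1+2T_s(j))T_s(p_st)$. The upper bound follows. ∎

From now on, write
$$\Gamma_s=p_s\Omega_s,\qquad\Gamma=\sum_s\Gamma_s,\qquad D_s(t)=\operatorname{df}(t\Gamma_s),\qquad g_s(t)=t\operatorname{tr}\Gamma_s(I+t\Gamma)^{-1}.$$
Then $D_s(t)=p_st\,T_s(p_st)$. Each $g_s$ is nondecreasing, $g_s\le D_s$, and $\sum_sg_s(t)=\operatorname{df}(t\Gamma)$.

For $n\ge1/\min_sp_s$, we have $p_sn/2\le\lfloor p_sn\rfloor\le p_sn$. Lemma A.1(a) then gives
$$R_s(\widehat f^{\,n})\asymp g_s(n)/n.\tag{4}$$

## B A Trace Inequality

**Proposition B.1.** *Let $0\preceq B\preceq M$, $q\ge1$ and $r>0$. Suppose that*
$$\operatorname{tr}B(I+M)^{-1}\le r,\qquad\operatorname{df}(tM)\le q\operatorname{df}(tB)+r\quad(0<t\le1).$$
*Suppose also that $\operatorname{df}(M)=r(1+qU)$ with $U>0$, and put $\Lambda_0=\operatorname{tr}M/r$. If $q=1$, then*
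$$U\log U\le1+\log\Lambda_0.\tag{5}$$
*If $q>1$, then $\zeta=\log(1+(q-1)U)$ satisfies*
$$\frac{\zeta^2}2+\zeta\log\frac\zeta{q-1}\le\log q\,\log\Lambda_0+q-1.\tag{6}$$

*Proof.* **Step 1: Replace the matrices by a measure.** Since $B$ vanishes on the kernel of $M$, we may assume $M\succ0$. Let $(\mu_i,v_i)$ be orthonormal eigenpairs of $M$, and put $y_i=v_i^\top Bv_i/\mu_i\in[0,1]$. Define a measure on pairs $(z,y)\in(1,\infty)\times[0,1]$ by
$$\nu=\frac1r\sum_i\frac{\mu_i\,dz}{(\mu_i+z)^2}\otimes\delta_{y_i}.$$
It is nonatomic and has total mass $1+qU$. For $\theta\ge1$,
$$\nu(z>\theta)=\frac{\operatorname{df}(M/\theta)}r\le\frac{\Lambda_0}\theta,\qquad
\nu(yz>\theta)=\frac1r\sum_i\frac{v_i^\top Bv_i}{v_i^\top Bv_i+\theta}\ge\frac{\operatorname{df}(B/\theta)}r.$$
The last step is Jensen's inequality for the concave function $x/(x+\theta)$, applied to the spectral measure of $B$ at each $v_i$. Also, $\int y\,d\nu=\operatorname{tr}B(I+M)^{-1}/r$. The hypotheses therefore imply
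$$\int y\,d\nu\le1,\qquad\nu(z>\theta)\le1+q\,\nu(yz>\theta)\quad(\theta\ge1).\tag{7}$$

**Step 2: Rearrange.** For a nonnegative function $F$, let $F^*(u)=\inf\{\theta\ge0:\nu(F>\theta)\le u\}$ be its decreasing rearrangement. The function $\theta\mapsto\nu(z>\theta)$ is continuous and strictly decreasing on $[1,\infty)$, and $z^*$ is its inverse. Hence
$$1<z^*(u)\le\Lambda_0/u\qquad(0<u<1+qU).\tag{8}$$
If $0<u<U$ and $1\le\theta<z^*(1+qu)$, then (7) gives $\nu(yz>\theta)>u$. Thus
$$(yz)^*(u)\ge z^*(1+qu).\tag{9}$$

For $0<V\le U$, choose a set of measure $V$ on which $yz$ takes its largest values. Integrate $\log(yz)=\log y+\log z$ over this set, and bound each term by its rearrangement:
$$\int_0^V\log(yz)^*\le\int_0^V\log y^*+\int_0^V\log z^*.\tag{10}$$
All three integrals are finite, by (8)–(10) and $y\le1$.

**Step 3: Integrate against an invariant weight.** Put
$$\omega(u)=\frac1{1+(q-1)u}.$$
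This weight is positive and nonincreasing. On $(0,U)$, it is therefore a positive mixture of indicators of intervals $(0,V)$. Inequalities (9) and (10) give
$$\int_0^U\omega(u)\log z^*(1+qu)\,du\le\int_0^U\omega\log y^*+\int_0^U\omega\log z^*.$$
Since $q\,\omega(1+qu)=\omega(u)$, the left side equals $\int_1^{1+qU}\omega\log z^*$. Using $U\le1+qU$ and (8), we obtain
$$-\int_0^U\omega\log y^*\le\int_0^1\omega\log z^*\le1+\log\Lambda_0\int_0^1\omega.\tag{11}$$

**Step 4: Apply Jensen's inequality.** Let $\bar\omega=\int_0^U\omega$. By (7),
$$\int_0^U\frac\omega{\bar\omega}\log\frac{\bar\omega\,y^*}\omega\le\log\int_0^Uy^*\le0.$$
Combining this with (11),
$$\int_0^U\omega\log\frac{\bar\omega}\omega\le1+\log\Lambda_0\int_0^1\omega.$$
For $q=1$, this is (5). For $q>1$, substitute
$$\bar\omega=\frac\zeta{q-1},\qquad\int_0^U\omega\log\frac1\omega=\frac{\zeta^2}{2(q-1)},\qquad\int_0^1\omega=\frac{\log q}{q-1}$$
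to obtain (6). ∎

## C Proof of Theorem 3.1: Upper Bound

### C.1 Comparing Degrees of Freedom

Let $0<t\le n$. Condition (1) and Lemma A.2 give
$$\sigma_s^2T_s(p_st)\le c_s\sigma_1^2T_1(p_1t)\big(1+CT_1(p_1t)\big).$$
Multiplying by $p_st/\sigma_s^2$,
$$D_s(t)\le q_sD_1(t)+O\big(D_1(t)^2/t\big).\tag{12}$$

We must absorb the error without changing $q_s$. We claim that
$$D_1(t)^2\le4\beta t\,g_1(t).\tag{13}$$
Put $M=t\Gamma$, $G=(I+M)^{-1}$ and $P=t\Gamma_1(I+t\Gamma_1)^{-1}$. Then $P^2\preceq P\preceq t\Gamma_1$ and $\operatorname{tr}M^2G\le\operatorname{tr}M\le\beta t$. By Cauchy–Schwarz,
$$
\begin{aligned}
D_1(t)&=\operatorname{tr}PG+\operatorname{tr}PGM\\
&\le g_1(t)+\sqrt{\operatorname{tr}(P^2G)\operatorname{tr}(M^2G)}\\
&\le g_1(t)+\sqrt{\beta t\,g_1(t)}.
\end{aligned}
$$
Since $g_1(t)\le\beta t$, this proves (13).

Now $\operatorname{df}(t\Gamma)\le g_1(t)+\sum_{s\ge2}D_s(t)$. By (12), (13) and monotonicity of $g_1$, there is a constant $C_1\ge1$ such that
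$$\operatorname{df}(t\Gamma)\le q\operatorname{df}(t\Gamma_1)+r\quad(0<t\le n),\qquad r:=C_1g_1(n).\tag{14}$$
By (4),
$$AF_n\lesssim\operatorname{df}(n\Gamma)/r.\tag{15}$$

### C.2 The Three Phases

If $q<1$, then (14) and $\Gamma_1\preceq\Gamma$ give $\operatorname{df}(n\Gamma)\le r/(1-q)$. Hence $AF_n\lesssim1$.

Let $q\ge1$, and fix any $\Lambda\ge\max\{16,\ R_1(0)/R_1(\widehat f^{\,n})\}$. We show that $AF_n\lesssim\Phi_q(\Lambda)$. Since $\Phi_q\gtrsim1$, we may assume $\operatorname{df}(n\Gamma)>r$. Proposition B.1 applies with $M=n\Gamma$ and $B=n\Gamma_1$, and (15) gives $AF_n\lesssim1+U$.

Condition (1) at $k=0$ gives $\operatorname{tr}\Gamma\lesssim R_1(0)$. Together with (4), this shows $\Lambda_0=n\operatorname{tr}\Gamma/r\lesssim\Lambda$.

For $q=1$, inequality (5) now gives $U\lesssim\log\Lambda/\log\log\Lambda$.

For $q>1$, put $\tau=\sqrt{2\log q\log\Lambda}$. Since $1+U\asymp e^\zeta$, we need $e^\zeta\lesssim e^\tau/\tau$. This is immediate if $\zeta\le\tau/2$, or if $\zeta$ is below a large fixed constant. Otherwise, (6) gives
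$$\zeta^2+2\zeta\log\zeta\le\tau^2+C_2\zeta$$
for a constant $C_2>0$. For large $\zeta$, we have $(\log\zeta-C_2)^2\le C_2\zeta$, and therefore $(\zeta+\log\zeta-C_2)^2\le\tau^2$. Thus
$$e^\zeta\le e^{\tau+C_2}/\zeta\le2e^{\tau+C_2}/\tau.$$
This proves (2).

Finally, Lemma A.1(a) gives $R_1(0)/R_1(\widehat f^{\,n})\le1+\beta n$. Taking $\Lambda=16+\beta n$ proves $AF_n\lesssim\Phi_q(n)$. ∎

## D Proof of Theorem 3.1: Lower Bound

For $q<1$, take $d=1$, $\sigma_1^2\Omega_1=\varepsilon$ and $\sigma_s^2\Omega_s=c_s\varepsilon/2$. As $\varepsilon\to0$ with $n$ fixed, the separate risk ratios tend to $c_s/2$. Thus (1) and Assumption 3.1 hold for small $\varepsilon$, and $AF_n=1/2$.

For $q\ge1$, we use the following construction.

**Proposition D.1.** *Let $q\ge1$. Let $L$ be a sufficiently large integer, and let $N\ge L^2$ be an integer with*
$$N\,L^{L+2}q^{L(L+1)/2}\le n.\tag{16}$$
*There is an instance with diagonal covariances that satisfies Assumption 3.1 and*
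$$\frac{R_s(\widehat f^{\,k}_s)}{R_1(\widehat f^{\,k}_1)}=c_s\Big(1-\frac1L+O(L^{-2})\Big)\quad(s\ge2,\ k\ge0),\qquad AF_n\gtrsim\sum_{j=0}^Lq^j.$$
*The constants do not depend on $L$, $N$ or $k$. In particular, (1) holds.*

*Proof.* **Dimensions.** Put $N_0=N$. For $0\le j\le L$ and $s\ge2$, put
$$N_{s,j}=\lfloor(1-1/L)q_sN_j\rfloor,\qquad N_{j+1}=\sum_{s\ge2}N_{s,j}.$$
Then $N_{j+1}\le qN_j$ and $N_{j+1}/q^{j+1}\ge(1-1/L)N_j/q^j-K$. For $j\le L$ and $L\ge20K$, it follows that
$$N\ge N_j/q^j\ge N/4-KL\ge N/5.$$
Consequently,
$$N_{s,j}=\big(1-1/L+O(L^{-2})\big)q_sN_j\asymp Nq^j.\tag{17}$$

**Covariances.** Split the coordinates into blocks $V_0,\dots,V_{L+1}$ of sizes $N_0,\dots,N_{L+1}$. Split each $V_{j+1}$ into blocks $V_{s,j}$ of sizes $N_{s,j}$. Define
$$a_L=1/n,\qquad a_{j-1}=Lq^ja_j\quad(1\le j\le L).$$
For $0\le j\le L$, let $\Gamma_1=a_jI$ on $V_j$, and let $\Gamma_s=a_jI$ on $V_{s,j}$. Each matrix is zero elsewhere. Set $\Omega_s=\Gamma_s/p_s$.

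The sequence $q^ja_j$ decreases by a factor of at least $L$ at each step. By (16),
$$\operatorname{tr}\Gamma_1\le N\sum_jq^ja_j\le2Na_0\le2L^{-2},\qquad\operatorname{tr}\Gamma_s\le q_s\operatorname{tr}\Gamma_1.$$
Thus Assumption 3.1 holds for large $L$, and every $T_s$ is $O(L^{-2})$.

**Separate models.** The eigenvalue $a_j$ has multiplicity $N_j$ in $\Gamma_1$ and $N_{s,j}$ in $\Gamma_s$. By (17) and the definition of $q_s$, for every $t\ge0$,
$$\sigma_s^2T_s(p_st)=\big(1-1/L+O(L^{-2})\big)\,c_s\sigma_1^2T_1(p_1t).$$
Lemma A.2 converts both sides to risks, with relative error $O(L^{-2})$.

**Pooled model.** On $V_j$ with $1\le j\le L$, we have $\Gamma=(a_{j-1}+a_j)I$. Hence
$$g_1(n)\le N_0+\sum_{j=1}^LN_j\frac{a_j}{a_{j-1}}\le2N.$$
On $V_{s,j}$, we have $\Gamma\preceq2a_jI$ and $na_j\ge1$. Hence
$$g_s(n)\ge\frac13\sum_{j=0}^LN_{s,j}\gtrsim N\sum_{j=0}^Lq^j.$$
Equation (4) completes the proof. ∎

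**Choice of $L$.** Take $N=L^2$, and let $L$ be the largest integer with $L^{L+4}q^{L(L+1)/2}\le n$.

If $q=1$, then $L\sim\log n/\log\log n$, as required.

If $q>1$, put $\zeta=L\log q$ and $\tau=\sqrt{2\log q\log n}$. The defining inequality gives $\zeta\le\tau$. Its failure at $L+1$ gives
$$\tau^2\le\zeta^2+2\zeta\log\zeta+O(\zeta)\le(\zeta+\log\zeta+C_3)^2$$
for a constant $C_3$. Therefore
$$AF_n\gtrsim q^L=e^\zeta\ge e^{\tau-C_3}/\zeta\gtrsim e^\tau/\tau\asymp\Phi_q(n).$$
This completes the proof of Theorem 3.1. ∎

**Proof of Corollary 4.1.** For the upper bound, label the group with the smallest pooled risk as group 1 and apply Theorem 3.1.

For the lower bound, keep the same $L$ and $a_j$, but take $N=1$ and $N_{s,j}=N_j=(K-1)^j$. All the covariances now have the same spectrum, so the separate risks agree exactly at every budget. The bounds on the traces, on $g_1(n)$ and on $g_s(n)$ hold as before. ∎

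**Remark D.2 (Proportional regime).** Fix $\phi>0$ and a large $L$. Take $N=\lfloor\varepsilon n\rfloor$, with $\varepsilon>0$ small enough that (16) holds and the construction uses at most $\phi n$ coordinates. Add coordinates of variance zero until $d=\lfloor\phi n\rfloor$. The covariances $\Sigma_s=d\sigma_s^2\Omega_s$ commute, and their norms stay bounded as $n\to\infty$. Still, $AF_n\gtrsim L$.

## E Proof of Theorem 4.2

Constants in this appendix are absolute. Rescale the features so that $w^*\sim\mathcal N(0,I)$, and rescale $S$ so that $W=SS^\top$ has mean $I$. This only reparametrizes $\lambda$ and $t$.

For parameters $\ell\ge L\ge2$, take $d=L+2$ with basis $e_0,\dots,e_{L+1}$, and set
$$\Omega_1=\sum_{j=0}^L\ell^{-j}e_je_j^\top,\qquad\Omega_2=\sum_{j=0}^L\ell^{-j}e_{j+1}e_{j+1}^\top,\qquad\Omega=\frac{\Omega_1+\Omega_2}2.$$
The two spectra agree, and the traces lie in $[1,2]$. Direct calculation gives
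$$\Omega_1\preceq e_0e_0^\top+\Omega_2/\ell,\qquad\operatorname{tr}\Omega_1\Omega^{-1}\le4,\qquad L\le\operatorname{tr}\Omega_2\Omega^{-1}\le2d.\tag{18}$$
Write $\widehat\Omega=X^\top X/n$.

### E.1 Part (i)

Take $\ell=\log n$ and $L=\lfloor\log n/(2\log\log n)\rfloor$. Then $\Omega\succeq\frac12n^{-1/2}I$.

**A good event.** Put $E=\Omega^{-1/2}\widehat\Omega\,\Omega^{-1/2}-I$. Each whitened sample $\Omega^{-1/2}x_i$ has covariance at most $2I$, so $\mathbb E\|E\|_F^2\le12d^2/n$. For Gaussian $S$, we have $\mathbb E\|W-I\|_F^2=d(d+1)/m=o(1)$. By Markov's inequality, with probability $1-o(1)$,
$$\|E\|\le n^{-1/4},\qquad\|W-I\|\le1/2.$$
The rest of the argument is deterministic on this event.

Let $G=W^{1/2}\widehat\Omega W^{1/2}$, with eigenvalues $h_1\ge\dots\ge h_d$. These are within constant factors of the eigenvalues of $\Omega$. In particular, $h_3\asymp1/\ell$. Also,
$$\|\widehat\Omega^{-1}e_0\|\le\|\Omega^{-1}e_0\|+\|\Omega^{-1/2}\|\,\|(I+E)^{-1}-I\|\,\|\Omega^{-1/2}e_0\|\lesssim1.\tag{19}$$

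**Bias and variance.** Both algorithms produce the weight vector
$$\widehat w=W^{1/2}G^{-1}\big(I-b(G)\big)W^{1/2}X^\top Y/n,$$
where $b(h)=\lambda/(\lambda+h)$ for ridge regression and $b(h)=e^{-th}$ for gradient flow. Therefore $\widetilde R_s=\mathcal B_s+\mathcal V_s$, with
$$\mathcal B_s=\big\|\Omega_s^{1/2}W^{1/2}b(G)W^{-1/2}\big\|_F^2,$$
$$\mathcal V_s=\frac1n\operatorname{tr}\Omega_sW^{1/2}G^{-1}\big(I-b(G)\big)^2W^{1/2}\le\frac1n\operatorname{tr}\Omega_s\widehat\Omega^{-1}.$$
By (18), $\mathcal V_1\lesssim1/n$ and $\mathcal V_2\lesssim L/n$. The bias vanishes at $\lambda=0$, which proves the last claim of (i).

Since $W^{1/2}\Omega W^{1/2}$ and $G$ are within constant factors in the semidefinite order,
$$\mathcal B:=\mathcal B_1+\mathcal B_2\asymp\sum_jh_jb(h_j)^2.\tag{20}$$
If $b(h_3)>1/2$, then $\mathcal B\gtrsim1/\ell$. This is the second alternative of the theorem.

**The case $b(h_3)\le1/2$.** We first check that
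$$h\,b(h)\le2h_3b(h_3)\qquad(h\ge h_3).$$
For ridge regression, $\lambda\le h_3$, so $h\,b(h)\le\lambda\le2h_3b(h_3)$. For gradient flow, $th_3\ge\log2$. The function $xe^{-x}$ decreases for $x\ge1$, and on $[\log2,1]$ it is at least half its maximum. This gives the claim in both cases.

By (20), it follows that
$$\|Gb(G)\|^2\le4\max_{j\ge3}h_j^2b(h_j)^2\lesssim h_3\mathcal B\lesssim\mathcal B/\ell.$$
Now $b(G)W^{1/2}e_0=Gb(G)W^{-1/2}\widehat\Omega^{-1}e_0$. Using (18) and (19),
$$\mathcal B_1\le\big\|W^{-1/2}b(G)W^{1/2}e_0\big\|^2+\mathcal B_2/\ell\lesssim\mathcal B/\ell.$$
For large $n$, this gives $\mathcal B_1\lesssim\mathcal B_2/\ell$.

Finally, no estimator has smaller conditional risk than the posterior mean. Since $n\Omega\succeq I$,
$$\widetilde R_2\ge\operatorname{tr}\Omega_2(I+n\widehat\Omega)^{-1}\gtrsim\frac1n\operatorname{tr}\Omega_2\Omega^{-1}\ge\frac Ln.$$
Hence
$$\widetilde R_1\lesssim\frac1n+\frac{\mathcal B_2}\ell\lesssim\frac{\widetilde R_2}L,$$
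which is the first alternative.

### E.2 Part (ii)

Take $\ell=L=\lfloor\varepsilon n\rfloor$, for a small absolute constant $\varepsilon>0$. For $N\ge d$, the singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt N$, with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Apply this to each group with $N=n/2$ and $u=\sqrt d$. With probability $1-o(1)$,
$$\tfrac12\Omega\preceq\widehat\Omega\preceq\tfrac32\Omega.$$
At $\lambda=0$, we have $\widetilde R_s=n^{-1}\operatorname{tr}\Omega_s\widehat\Omega^{-1}$. By (18), $\widetilde R_1\le8/n$ and $\widetilde R_2\ge2L/(3n)$. Thus $\widetilde R_2\ge(L/12)\widetilde R_1\gtrsim n\widetilde R_1$. ∎
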